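\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{mainthm}{Main Theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{obs}[thm]{Observation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\CW}{\mathrm{CW}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\Alg}{\mathsf{Alg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Tight Query Complexity of Optimizing Gaussian Polynomials\\ over Arbitrary Sets via the Committed Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
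\maketitle

\begin{abstract}
We determine the best value that a first-order method can reach when it maximizes a Gaussian polynomial of fixed degree over an \emph{arbitrary} compact subset $\Sigma$ of the unit sphere in $\R^d$. The method may take adaptive linear measurements of the coefficients, and nothing is assumed about its stability or running time. The answer is one geometric quantity, the \emph{committed width} of $\Sigma$. Reaching it up to $\eps$ takes $O(\eps^{-2})$ gradient queries. Exceeding it by $\eps$ takes $\Omega(d^2)$ measurements, and hence $\Omega(d)$ gradient queries. On the hypercube the committed width converges to the threshold $\ALG$ given by the extended Parisi formula. Thus no method based on $o(d)$ gradients, or on $o(d^2)$ single-spin updates, beats $\ALG$ in any Ising mixed $p$-spin model. We also treat every larger polynomial budget: for each $k$ and each $\Sigma$, $o(d^{k+1})$ measurements are no more useful than a constant number of queries to the first $k$ derivatives.

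The proofs give the algorithm $o(d)$ bits of advice about its own output, which makes everything it has measured a low-degree function of that output. A causal transport map then converts the advice into a negligible shift of the Gaussian input.
\end{abstract}

\section{Introduction}
Many non-convex problems ask for the maximum of a random polynomial over a constraint set. PCA is the case of a quadratic form on the sphere. Other sets give sparse PCA, the largest average submatrix and the Sherrington--Kirkpatrick model, and higher degrees give tensor eigenvectors and $p$-spin glasses. Simchowitz, El Alaoui and Recht~\cite{SER} set out to find the limits of randomized first-order methods on non-convex problems. They settled the case of PCA, against all adaptive algorithms, using a Gaussian matrix as the hard instance. In that benign case first-order methods reach the optimum, and only the rate is in question. In general they stall below the optimum, and one wants to know at what value and for how long. Sharp answers have been known for a few special sets, and for restricted classes such as Lipschitz algorithms~\cite{HS}. Standard iterative methods are not known to stay in these classes when they run for polynomially many steps.

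This paper answers the question for every set and every adaptive algorithm. Let $H$ be a centered Gaussian polynomial on $\R^d$ with covariance $\xi(\ip xy)/d$, and let $Z_q$ be a Brownian motion in $\R^d$ evaluated at time $\xi'(q)$. Put
\[
\CW(\Sigma)=\sup\Big\{\tfrac1{\sqrt d}\,\E\ip{Z_1}{X}\ :\ X\in\Sigma,\ \ \ip X{u_q}\ge\sqrt q\ \text{ for a unit vector $u_q$ known at time } q\Big\}.
\]
Without the vectors $u_q$ this is a multiple of the Gaussian width, the classical upper bound on $\E\max_\Sigma H$. The constraint makes the player commit: by time $q$ it must name a spherical cap that will contain its final answer.

\begin{mainthm}
For every $\xi$ and $\eps>0$ there is $c>0$ such that the following hold for all large $d$ and all compact $\Sigma\subset S^{d-1}$.
\begin{enumerate}
\item Some algorithm finds $x\in\Sigma$ with $H(x)\ge\CW(\Sigma)-\eps$ using $O(\eps^{-2})$ gradient queries. No algorithm making $cd^2$ adaptive linear measurements reaches $\CW(\Sigma)+\eps$ with probability more than $e^{-cd}$.
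\item For every $k\ge1$, any value reached with $cd^{k+1}$ measurements is reached, up to $\eps$, with $O_\eps(1)$ queries to the derivatives of $H$ of order at most $k$.
\end{enumerate}
\end{mainthm}

For a Gaussian matrix this gives a dichotomy for every constrained version of PCA. Values below $\CW(\Sigma)$ cost $O(1)$ matrix--vector products. Attainable values above it cost $\Theta(d)$ products, as much as reading the matrix. The results concern queries only: for general $\Sigma$ our algorithms need not run in polynomial time.

\paragraph{New Techniques}
The usual analysis of adaptive queries orthogonalizes the query vectors in $\R^d$. It does not apply to general linear measurements, and it has nothing to say after $d$ vectors. We instead give the algorithm a very noisy copy of its own output, which is worth $o(d)$ bits. From this copy, a Hermite expansion produces an \emph{affine} function of the output that predicts its inner products with all $o(d^2)$ measurement vectors. The slopes of this function drive a Gaussian martingale in $\R^d$. Whenever its covariance exceeds $\xi'(q)$ in many directions, we extract a cap of level $q$. This embeds the algorithm in the game defining $\CW$. In the other direction, each cap releases a fresh Gaussian gradient, so any strategy for the game can be played against $H$.

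For $k\ge2$ we prove an inverse theorem for subspaces of tensors. If a subspace of dimension $o(d^{k+1})$ correlates with $v^{\otimes(k+1)}$, then $v$ correlates with one of $e^{o(d)}$ fixed vectors. A regularity argument then cuts any run of the algorithm into a bounded number of stages. In each stage only the Taylor polynomial of degree $k$ contributes.

\paragraph{Related Work}
Following~\cite{SER}, query lower bounds were proved for many problems in linear algebra~\cite{BHSW,BN,DEM,ZW}. Those results concern unconstrained, rotation-invariant problems.

Algorithms that build a solution from orthogonal increments are due to Subag~\cite{Sub} on the sphere, and to Montanari~\cite{Mon} and El Alaoui, Montanari and Sellke~\cite{AMS} on the hypercube. The last paper introduced $\ALG$ and a dual scalar control problem. It reached $\ALG$ assuming that the infimum defining it is attained. The committed width can be viewed as a version of that control problem which needs no product structure. Huang and Sellke proved that Lipschitz algorithms cannot beat $\ALG$ in even models on the sphere and the cube~\cite{HS}, and later treated products of spheres~\cite{HS2}. See~\cite{Mon2} for a recent survey. To our knowledge, no formula for the threshold was known on general sets, and no lower bound at $\ALG$ on the cube was known against polynomially many unrestricted queries.

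We borrow several tools. Sequential Gaussian conditioning goes back to Bolthausen~\cite{Bol} and Bayati and Montanari~\cite{BM}. Covering by Gaussian smoothing is in the spirit of Lata\l a~\cite{Lat} and Aden-Ali~\cite{AA}. The transport inequality is Talagrand's~\cite{Tal}. The greedy decompositions follow Frieze and Kannan~\cite{FK}, and taking a union bound over all possible centers is related to Subag's uniform concentration~\cite{Sub2}.

\section{Statement of Main Results}
Write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for operator norms. Fix a nonzero polynomial $\xi(q)=\sum_{\ell=2}^p\gamma_\ell^2q^\ell$. Throughout, $\Sigma$ is a nonempty compact subset of $S^{d-1}$.

\begin{defn}[Gaussian polynomial]
Let $\cH=\bigoplus_{\ell=2}^p(\R^d)^{\otimes\ell}$ and $\varphi(x)=(\gamma_\ell x^{\otimes\ell})_\ell$. Let $G$ be a standard Gaussian vector in $\cH$, and put $H(x)=\ip G{\varphi(x)}/\sqrt d$.
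\end{defn}
When $\xi(q)=2q^2$, $H$ is the quadratic form of a GOE matrix, normalized as in~\cite{SER}.

\begin{defn}[Query Model]
An algorithm with $n$ \emph{measurements} chooses $a_1,\dots,a_n\in\cH$ in turn, observes each $\ip G{a_t}$ exactly, and outputs $\hat x\in\Sigma$. Each choice is an arbitrary Borel function of the earlier answers and a random seed. The algorithm knows $\xi$ and $\Sigma$. It \emph{reaches} $E$ if $H(\hat x)\ge E$. A \emph{query of order $k$} at $m\in\R^d$ returns $\nabla H(m),\dots,\nabla^kH(m)$.
\end{defn}

\begin{exmp}
A value of $H$ costs one measurement, and a gradient or matrix--vector product costs $d$. An update of Glauber dynamics or simulated annealing costs one, at any temperature, since it uses one difference $H(x')-H(x)$. A query of order $k$ costs at most $kd^k$ measurements. It can also be computed from $O(d^{k-1})$ gradients, by interpolating $\nabla H$ on the $(k-1)$-dimensional coordinate planes through $m$.
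\end{exmp}

\begin{defn}[Committed width]
Let $W$ be a standard Brownian motion in $\R^d$ and $Z_q=W_{\xi'(q)}$ for $q\in[0,1]$. A \emph{strategy} consists of the following.
\begin{itemize}
\item A filtration $(\cF_q)$ to which $Z$ is adapted, such that the increments of $Z$ after time $q$ are independent of $\cF_q$.
\item An $\cF_1$-measurable point $X\in\Sigma$.
\item For each $q$, an $\cF_q$-measurable unit vector $u_q$ with $\ip X{u_q}\ge\sqrt q$ almost surely.
\end{itemize}
The \emph{committed width} $\CW(\Sigma)$ is the supremum of $\E\ip{Z_1}X/\sqrt d$ over all strategies.
\end{defn}

In the next three statements, constants, $o(1)$ terms and the meaning of ``large $d$'' depend only on $\xi$, $k$ and $\eps$. They never depend on $\Sigma$.

\begin{thm}\label{thm:width}
For every $\eps>0$ there is $c>0$ such that, for large $d$ and every $\Sigma$:
\begin{enumerate}
\item[(a)] some algorithm with $O(\eps^{-2})$ gradient queries reaches $\CW(\Sigma)-\eps$ with probability $1-o(1)$;
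\item[(b)] every algorithm with at most $cd^2$ measurements reaches $\CW(\Sigma)+\eps$ with probability at most $e^{-cd}$.
\end{enumerate}
\end{thm}

The exponent in (b) cannot be raised in general, since $d^2$ measurements reveal a matrix. For higher degrees, the next theorem describes all larger budgets.

\begin{thm}\label{thm:collapse}
For every $k\ge1$ and $\eps>0$ there are $c>0$ and $K$ such that the following holds for large $d$, every $\Sigma$ and every $E$. If some algorithm with at most $cd^{k+1}$ measurements reaches $E$ with probability greater than $e^{-cd}$, then some algorithm with $K$ queries of order $k$ reaches $E-\eps$ with probability $1-o(1)$.
\end{thm}

\begin{cor}[Only integer exponents occur]
Fix $\eps>0$. Suppose some algorithm reaches $E$ on $\Sigma$ with probability $1/2$. Then there is an integer $1\le k\le p$ with two properties. First, $O(d^{k-1})$ gradient queries reach $E-\eps$ with probability $1-o(1)$. Second, if $k\ge2$, then reaching $E$ with probability $1/2$ takes $\Omega(d^k)$ measurements, and hence $\Omega(d^{k-1})$ gradient queries.
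\end{cor}
\begin{proof}
Take the least $k$ for which the hypothesis of Theorem~\ref{thm:collapse} holds. It holds for $k=p$, because $\dim\cH=O(d^p)$.
\end{proof}

We evaluate the width in two cases. For a step function $\zeta:[0,1]\to[0,\infty)$, not necessarily monotone, let $\Phi_\zeta$ solve the Parisi equation
\[
\partial_q\Phi+\tfrac12\xi''(q)\big(\partial_{xx}\Phi+\zeta(q)(\partial_x\Phi)^2\big)=0,\qquad\Phi(1,x)=|x|.
\]
Put $\mathsf P(\zeta)=\Phi_\zeta(0,0)-\frac12\int_0^1q\,\xi''(q)\zeta(q)\,dq$ and $\ALG=\inf_\zeta\mathsf P(\zeta)$. This is the threshold of~\cite{AMS,HS}, since step functions are dense in their class in $L^1(\xi'')$ and $\mathsf P$ is continuous in that norm.

\begin{thm}[Hypercube]\label{thm:cube}
For every $\xi$, $\ \CW(\{\pm1\}^d/\sqrt d)\to\ALG$ as $d\to\infty$.
\end{thm}
So $\ALG$ is the exact threshold for every budget of $n$ measurements with $d\ll n\ll d^2$. We need neither evenness of $\xi$ nor attainment of the infimum.

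\begin{thm}[Largest average subtensor]\label{thm:sparse}
Let $\Sigma_\tau=\{1_S/\sqrt{|S|}:|S|=\lfloor\tau d\rfloor\}$. As $d\to\infty$ and then $\tau\to0$,
\[
\CW(\Sigma_\tau)=(1+o(1))\sqrt{2\tau\log(1/\tau)}\int_0^1\sqrt{\xi'(q)}\,dq .
\]
\end{thm}
For $\xi(q)=q^p$ this is a fraction $2\sqrt p/(p+1)$ of the first-moment bound on the maximum. For matrices the fraction is $2\sqrt2/3$. The same constant was reached by the greedy algorithm of Gamarnik and Li~\cite{GL} for small submatrices, and was shown to be optimal there among online algorithms in~\cite{BGG}.

\section{Proof Roadmap}
Section~\ref{sec:one} proves Theorem~\ref{thm:width}, which contains the case $k=1$ of Theorem~\ref{thm:collapse}. Section~\ref{sec:high} treats $k\ge2$, with three estimates deferred to Appendix~\ref{app}. Section~\ref{sec:eval} proves Theorems~\ref{thm:cube} and~\ref{thm:sparse}. Here we collect what these proofs share.

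\subsection{Notation}
The letter $C$ denotes constants depending only on $\xi$ and $k$, and $\eps$ is small in terms of these. We prove bounds with error $C\eps$ or $C\sqrt\eps$, and the theorems follow by renaming $\eps$. Differentiating $\ip{\varphi(y)}{\varphi(y')}=\xi(\ip y{y'})$ gives
\begin{equation}\label{eq:cov}
\ip{D\varphi(y)v}{D\varphi(y')v'}=\xi'(\ip y{y'})\ip v{v'}+\xi''(\ip y{y'})\ip v{y'}\ip y{v'} .
\end{equation}
For $F\in\cH$, let $\|F\|_*$ be $d^{-1/2}$ times the largest injective norm of a component of $F$. If $\|F\|_*\le C$, then $x\mapsto\ip F{\varphi(x)}/\sqrt d$ and its derivatives are bounded by a constant on the ball of radius $4$.

\subsection{Reduction to Orthonormal Measurements}
In lower bounds we may fix the best seed and orthogonalize the measurements. Call the result a \emph{scheme}: each $a_t$ is determined by the earlier answers, and is either $0$ or a unit vector orthogonal to its predecessors. When $a_t=0$, we supply an independent $N(0,1)$ answer. Let $P_t$ be the projection onto the span of $a_1,\dots,a_t$, and let $P=P_n$. Note that $P_{t+1}$ is known after $t$ answers. Induction on $t$ gives the following.

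\begin{obs}\label{obs}
The answers $g_1,\dots,g_n$ of a scheme are independent $N(0,1)$ variables. Given them, $G\sim N(PG,I-P)$, where $PG=\sum_tg_ta_t$.
\end{obs}
A net argument gives $\E e^{d\|G\|_*}\le e^{Cd}$. Since $PG$ is a conditional expectation of $G$, Jensen's inequality gives, for every scheme,
\begin{equation}\label{eq:inj}
\Pr[\|G\|_*>C]\le e^{-d},\qquad\Pr[\|PG\|_*>C]\le e^{-d}.
\end{equation}

\subsection{Three Tools}
\begin{lem}[Causal transport~\cite{Tal}]\label{lem:transport}
Let $A\subset\R^n$ have standard Gaussian measure $\mu(A)>0$. There is a coupling of $\tilde g\sim\mu$ and $g\sim\mu(\cdot\mid A)$ such that $\E|g-\tilde g|^2\le2\log(1/\mu(A))$ and, for every $t$, the vectors $(g_1,\dots,g_t)$ and $(\tilde g_1,\dots,\tilde g_t)$ determine each other.
\end{lem}
\begin{proof}
Couple one coordinate at a time, by the monotone rearrangement of the conditional laws. These laws have no atoms, so each step is almost surely invertible. Now sum Talagrand's one-dimensional inequality $W_2^2\le2\,\mathrm{KL}$, using the chain rule.
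\end{proof}

\begin{lem}[Estimation from a noisy copy]\label{lem:wick}
Let $f$ be a vector-valued polynomial on $\R^d$. Let $z\sim N(0,I)$ and $y=x+\sigma z$, and define $f^\sigma(w)=\E f(w+\mathrm i\sigma z)$. There are orthogonal random variables $f_r$, with $f_0=f(x)$ and $\E|f_r|^2=\sigma^{2r}|D^rf(x)|^2/r!$, such that
\[
f^\sigma(y)=\sum_rf_r,\qquad f^\sigma(y)+Df^\sigma(y)(x-y)+\sigma^2\Delta f^\sigma(y)=\sum_r(1-r)f_r .
\]
Moreover, $\Pr[\sigma z\in Y]\ge\Pr[x+\sigma z\in Y]^2e^{-|x|^2/\sigma^2}$ for every Borel set $Y$.
\end{lem}
\begin{proof}
Taylor expansion at $x$ gives the first identity, with $f_r$ equal to $\sigma^rD^rf(x)/r!$ applied to the Hermite tensor $\E_{z'}(z+\mathrm iz')^{\otimes r}$. The operator $z\cdot\nabla_z-\Delta_z$ multiplies $f_r$ by $r$, which gives the second. The last claim is Cauchy--Schwarz applied to the likelihood ratio.
\end{proof}

\begin{lem}[Flattening]\label{lem:flat}
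Let $T$ be a symmetric tensor with $|T|\le R$, and let $s>0$. There is a list of at most $R^2/s^2$ unit vectors $w$ such that $|T(v,\cdot)|\le s|v|+R\max_w|\ip vw|$ for all $v$.
\end{lem}
\begin{proof}
View $T$ as a matrix with $d$ rows. Take its left singular vectors with singular value above $s$.
\end{proof}

\section{Proof of Theorem~\ref{thm:width} ($k=1$)}\label{sec:one}
In this section $K=\lceil1/\eps\rceil$ and $q_j=j/K$. We show that strategies and algorithms can be converted into each other.

\begin{prop}\label{prop:alg}
Let $(\cF_q)$ be a filtration as in the definition of a strategy. Let $y_j\in\R^d$ be $\cF_{q_j}$-measurable, and let $X\in\Sigma$ be $\cF_1$-measurable. Suppose that, with probability at least $\eps^3$,
\begin{equation}\label{eq:play}
\ip{Z_1}X\ge E\sqrt d,\qquad\ip X{y_j}\ge|y_j|^2\ge q_j-4\eps\quad(1\le j\le K).
\end{equation}
Then some algorithm with $K$ gradient queries reaches $E-C\sqrt\eps$ with probability $1-o(1)$.
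\end{prop}

\begin{prop}\label{prop:lb}
There is $c=c(\xi,\eps)>0$ such that the following holds for large $d$. If an algorithm with at most $cd^2$ measurements reaches $E$ with probability at least $e^{-cd}$, then $\CW(\Sigma)\ge E-C\sqrt\eps$.
\end{prop}

Proposition~\ref{prop:lb} gives part (b) of the theorem. For part (a), take a strategy within $\eps$ of optimal and set $y_j=\sqrt{q_j}\,u_{q_j}$. The payoff $\ip{Z_1}X/\sqrt d$ has second moment at most $\xi'(1)$. It therefore exceeds $\CW(\Sigma)-2\eps$ with probability at least $\eps^2/C\ge\eps^3$, and Proposition~\ref{prop:alg} applies.

\subsection{Proof of Proposition~\ref{prop:alg} (From a Strategy to an Algorithm)}
Let $D_j=Z_{q_j}-Z_{q_{j-1}}$. Each $D_j$ is independent of $(D_i,y_i)_{i<j}$. So we may take $y_j$ to be a function of $D_1,\dots,D_j$ and an independent seed, and $X$ to be a function of all the $D_j$ and the seed.

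\paragraph{Coefficients.}
Let $\chi(x)=(\sqrt\ell\,\gamma_\ell x^{\otimes(\ell-1)})_\ell$, so that $\ip{\chi(x)}{\chi(y)}=\xi'(\ip xy)$. Apply Gram--Schmidt to the vectors $\chi(y_j)$ to get $e_j=\sum_{i\le j}c_{ji}\chi(y_i)$. If no new direction appears, put $e_j=0$ and $c_{ji}=0$. Let $\theta_j=\ip{e_j}{\chi(X)}$. On the event~\eqref{eq:play}, the projection of $\chi(X)$ on $\chi(y_j)$ has squared length at least $\xi'(|y_j|^2)$. Hence
\begin{equation}\label{eq:theta}
\xi'(q_j)-C\eps\le\sum_{i\le j}\theta_i^2\le\xi'(1).
\end{equation}
Apply the pigeonhole principle to a net in $\R^K$, and fix the seed. We obtain a deterministic $\bar\theta$ and a set $A$ of sequences $(D_j)$ on which~\eqref{eq:play} holds and $\sum_j|\theta_j-\bar\theta_j|\le\eps$. The probability of $A$ is at least a constant $p_1(\xi,\eps)>0$.

\paragraph{Fresh Gaussian vectors.}
Put $M_j=\sum_{i\le j}c_{ji}D\varphi(y_i)$. Then $M_j^\top G$ is a linear combination of the gradients at $y_1,\dots,y_j$. Let $\Pi_j$ project onto the span of $y_1,\dots,y_j$. By~\eqref{eq:cov}, if $\Pi_jv=0$ and $i\le j$, then
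\[
\ip{M_jv}{M_iv'}=\ip{e_j}{e_i}\ip v{v'}\quad\text{for all }v'.
\]
So $(I-\Pi_j)M_j^\top G$ consists of orthonormal measurements, orthogonal to those of earlier rounds. Let $z_j'$ be a private standard Gaussian vector, and define
\[
z_j=(I-\Pi_j)M_j^\top G+\Pi_jz_j',
\]
or $z_j=z_j'$ if $e_j=0$. The algorithm will use $G$ only through these vectors. By Observation~\ref{obs}, each $z_j$ is $N(0,I)$ and independent of the past.

\paragraph{The algorithm.}
Let $s_j=C_1\eps+\sum_{i\le j}\bar\theta_i^2$. By~\eqref{eq:theta}, we can choose the constant $C_1$ so that $s_{j-1}\ge\xi'(q_j)$ for $1\le j\le K$. Also $s_K\le\xi'(1)+C\eps$. The algorithm builds a Brownian motion $W$ on $[0,s_K]$. It samples $W$ privately on $[0,s_0]$, sets $W_{s_j}-W_{s_{j-1}}=\bar\theta_jz_j$, and fills in each interval with a private Brownian bridge.

Let $\tilde D_j=W_{\xi'(q_j)}-W_{\xi'(q_{j-1})}$. Apply Lemma~\ref{lem:transport} to the normalized coordinates of these increments, in time order. This turns $(\tilde D_j)$ into a sequence $(D_j)\in A$. After $z_{j-1}$ is computed, $W$ is known up to time $s_{j-1}\ge\xi'(q_j)$. Hence $\tilde D_j$, $D_j$ and $y_j$ are known. The algorithm queries $\nabla H(y_j)$, computes $z_j$, and continues. At the end it outputs $X$.

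\paragraph{The value reached.}
We have $M_j^\top\varphi(X)=\sum_ic_{ji}\,\xi'(\ip{y_i}X)X=\theta_jX$. By Observation~\ref{obs},
\[
\sqrt d\,H(X)=\sum_j\theta_j\ip{z_j-\Pi_jz_j'}X+N,
\]
where $N$ is conditionally Gaussian with mean zero and variance at most $\xi(1)$. The vectors $\Pi_jz_j'$ have second moment at most $K$, so they are negligible. Finally,
\[
\Big|\sum_jD_j-\sum_j\theta_jz_j\Big|\le\sum_j|D_j-\tilde D_j|+|W_{s_K}-W_{\xi'(1)}|+|W_{s_0}|+\eps\max_j|z_j| .
\]
The first term has expectation $O_\eps(1)$ by Lemma~\ref{lem:transport}. The others are at most $C\sqrt{\eps d}$ with probability $1-o(1)$. Since $\ip{\sum_jD_j}X\ge E\sqrt d$ on $A$, the proposition follows.\qed

\subsection{Proof of Proposition~\ref{prop:lb} (From an Algorithm to a Strategy)}
Put $\delta=\eps^2$. Three further constants $\kappa\gg\eta\gg c$ will be chosen small, in this order. Round the output to an $\eps$-net $\Sigma_0\subset\Sigma$ of size at most $(3/\eps)^d$, and call the result $x$. Add one measurement so that $\varphi(x)$ lies in the range of $P$. By~\eqref{eq:inj}, we now have a scheme with $n\le2cd^2$ such that, with probability at least $e^{-\delta d}/2$,
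\begin{equation}\label{eq:success}
\sum_tg_t\ip{a_t}{\varphi(x)}\ge(E-C\eps)\sqrt d .
\end{equation}

\paragraph{Step 1: an affine model.}
Let $\sigma^2=1/(\delta d)$. For $y\in\R^d$ define
\[
L=D\varphi^\sigma(y),\qquad o=\varphi^\sigma(y)-Ly+\sigma^2\Delta\varphi^\sigma(y).
\]
Call $y$ \emph{good} for a sequence of answers if
\begin{equation}\label{eq:good}
|y|\le1+2\delta^{-1/2},\qquad|P(L-D\varphi(x))|^2\le\eta d,\qquad|P(\varphi(x)-o-Lx)|^2\le\eta .
\end{equation}
Fix the answers and take $y=x+\sigma z$. Since $P$ has rank at most $n$, we have $|PD^r\varphi(x)|^2\le Cn$ for all $r$. By Lemma~\ref{lem:wick}, the two squared errors in~\eqref{eq:good} have expectations at most $C\sigma^2n$ and $C\sigma^4n$. For the second, note that the term $r=1$ vanishes. If $c$ is small in terms of $\eta$ and $\delta$, then $y$ is good with probability at least $1/2$.

By the last part of Lemma~\ref{lem:wick}, $y=\sigma z$ is good with probability at least $e^{-\delta d}/4$. By Fubini's theorem there is a \emph{deterministic} $y$ such that~\eqref{eq:success} and~\eqref{eq:good} hold together with probability at least $e^{-2\delta d}/8$. Fix this $y$. The definition of $\varphi^\sigma$ gives $\|L\|^2\le\Lambda$ for a constant $\Lambda=\Lambda(\xi,\delta)$.

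\paragraph{Step 2: large covariance yields a cap.}
Put $b_t=L^\top a_t$ and
\[
V_t=\sum_{i\le t}b_ib_i^\top=L^\top P_tL,\qquad v_j=\xi'(q_j)+\eps .
\]
Let $t_j$ be the largest $t\le n$ for which $V_t$ has fewer than $\kappa d$ eigenvalues above $v_j$. Put $t_0=0$. Then $t_0\le t_1\le\dots\le t_K$.

We claim the following, on the event~\eqref{eq:good}. If $t_j<n$, then $q_j<1$, and some unit vector $u_j$ with $\ip x{u_j}\ge\sqrt{q_j}$ belongs to a list of $O_\eps(d)$ vectors determined by $P_{t_j+1}$.

To prove this, let $t=t_j+1$. There are at least $\kappa d$ orthonormal eigenvectors $r$ of $V_t$ with $|P_tLr|^2>v_j$. By averaging, one of them satisfies
\[
|P(L-D\varphi(x))r|^2+\ip xr^2\le2\eta/\kappa .
\]
Let $l=P_tLr/|P_tLr|$ and $f(w)=\ip l{D\varphi(w)r}$. Then $f(x)\ge\sqrt{v_j}-\sqrt{2\eta/\kappa}$. The coefficient tensors of the polynomial $f$ have norm at most $C$. Let $S$ be spanned by $r$ and the lists that Lemma~\ref{lem:flat} gives for these tensors, with $s=\eps^2$. Then $\dim S\le C\eps^{-4}$.

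Let $m$ be the projection of $x$ onto $S$. Replacing $x$ by $m$ one factor at a time gives $|f(x)-f(m)|\le C\eps^2$. By~\eqref{eq:cov},
\[
f(m)^2\le|D\varphi(m)r|^2\le\xi'(|m|^2)+C\ip xr^2 .
\]
If $\eta/\kappa$ is small enough, it follows that $\xi'(|m|^2)\ge\xi'(q_j)+\eps/2$. Hence $1\ge|m|^2\ge q_j+\eps/C$. A net of the unit sphere of $S$, of size $O_\eps(1)$, then contains a suitable $u_j$. The union of these nets over the eigenvectors $r$ is the required list. This proves the claim.

In particular $t_K=n$. If $t_j=n$, put $u_j=x$.

\paragraph{Step 3: removing the advice.}
The times $t_j$ and the positions of the $u_j$ in their lists take only $d^{O_\eps(1)}$ values. Fix the most likely values. We get a set $A$ of answer sequences, of probability at least $e^{-3\delta d}$, on which~\eqref{eq:success} and~\eqref{eq:good} hold. On $A$ the times $t_j$ are deterministic, and $u_j$ is a function of the first $t_j$ answers.

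Take the coupling $(\tilde g,g)$ of Lemma~\ref{lem:transport}, and run the scheme on the answers $g\in A$. Then $a_t$ is a function of $\tilde g_1,\dots,\tilde g_{t-1}$. Put $B_t=\sum_{i\le t}\tilde g_ib_i$ and $e_t(w)=\ip{a_t}{\varphi(w)-o-Lw}$. The left side of~\eqref{eq:success} equals
\[
\sum_t(g_t-\tilde g_t)\ip{a_t}{\varphi(x)}+\sum_t\tilde g_t\ip{a_t}o+\sum_t\tilde g_te_t(x)+\ip{B_n}x .
\]
The first sum has expectation at most $C\sqrt{\delta d}$, and the second has expectation zero.

For the third, fix $w\in\Sigma_0$ and $\lambda>0$. The variable $\exp\big(\lambda\sum_t\tilde g_te_t(w)-\frac{\lambda^2}2\sum_te_t(w)^2\big)$ has mean one. Sum over $w$, apply Jensen's inequality, use $\sum_te_t(x)^2\le\eta$, and optimize $\lambda$. This gives $\E\sum_t\tilde g_te_t(x)\le\sqrt{2\eta\log|\Sigma_0|}$. For small $\eta$ we conclude that
\begin{equation}\label{eq:B}
\E\ip{B_n}x\ge(E-C\eps)\sqrt d .
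\end{equation}

\paragraph{Step 4: playing the game.}
It remains to generate $\tilde g$ from $Z$. Call the steps $t_{j-1}<t\le t_j$ \emph{phase $j$}. We first isolate the few directions in which $V_t$ is too large. Maintain a subspace, initially zero. At step $t$ of phase $j$, as long as some unit vector $w$ orthogonal to the subspace has $w^\top V_tw>v_j+\eps$, add $w$ to it. Let $Q_t$ project onto the result. It is known before the $t$-th answer.

We have $V_{t_j}\preceq v_jI+\Lambda\Pi$ for a projection $\Pi$ of rank below $\kappa d$. So each vector added in phase $j$ has $|\Pi w|^2>\eps/\Lambda$. These vectors are orthonormal, so $\operatorname{rank}Q_n\le K\Lambda\kappa d/\eps$. Moreover
\[
V_t\preceq(1+\eps)(I-Q_t)V_t(I-Q_t)+(1+\eps^{-1})Q_tV_tQ_t .
\]
Hence, for a suitable constant $C_2$, throughout phase $j$,
\[
\Gamma_t:=\big(\xi'(q_{j-1})+C_2\eps\big)I+(2\Lambda/\eps)Q_t-V_t\succeq0 .
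\]

The player draws a private $z_0\sim N(0,I)$, and a private $N_w\sim N(0,1)$ for each added vector $w$. In phase $j$ it keeps the residual
\[
R_t=Z_{q_{j-1}}+\sqrt{C_2\eps}\,z_0+\sqrt{2\Lambda/\eps}\sum_{w\text{ added by step }t}N_ww-B_t .
\]
It maintains the invariant that $R_t\sim N(0,\Gamma_t)$ given $\tilde g_1,\dots,\tilde g_t$, as follows.

At step $t$, it first adds to the residual any new increments of $Z$ and any new terms $N_ww$. These are independent of the past. The resulting vector $R'$ therefore has law $N(0,\Gamma_t+b_tb_t^\top)$ given $\tilde g_1,\dots,\tilde g_{t-1}$. Let $N\sim N(0,1)$ and $Y\sim N(0,\Gamma_t)$ be independent. The player samples $\tilde g_t$ from the conditional law of $N$ given $Nb_t+Y=R'$. Then $\tilde g_t$ is standard Gaussian and independent of its predecessors, and $R_t=R'-\tilde g_tb_t$ satisfies the invariant.

Phase $j$ uses $Z$ only up to time $q_{j-1}$, and it ends with $u_j$ known. So $X=x$, with $u_q=u_j$ for $q\in(q_{j-1},q_j]$ and $u_0=u_1$, is a strategy. The invariant gives $\E\ip{R_n}x=0$. Increments of $Z$ that are never used are independent of $x$. Therefore
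\[
\E\ip{Z_1}x\ge\E\ip{B_n}x-\sqrt{C_2\eps d}-\sqrt{2K\Lambda^2\kappa d/\eps^2}.
\]
Choose $\kappa$ so that the last term is at most $\sqrt{\eps d}$, and apply~\eqref{eq:B}.\qed

\section{Proof of Theorem~\ref{thm:collapse} ($k\ge2$)}\label{sec:high}
Write $\varphi(m+v)-\varphi(m)=\psi(m;v)+\rho(m;v)$, where $\psi$ collects the terms of degree $1,\dots,k$ in $v$. Let $J(m)$ be the span of all the vectors $\psi(m;v)$. A query of order $k$ at $m$ reveals exactly the projection of $G$ onto $J(m)$. For every subspace $S$,
\begin{equation}\label{eq:orth}
m,m'\in S,\ v\perp S\quad\Longrightarrow\quad\rho(m;v)\perp J(m').
\end{equation}
Indeed, each term of $\rho$ has more than $k$ factors $v$, and one of them must meet a factor $m'$.

We define a number $U(\emptyset)$ by dynamic programming. We then show that $K$ queries of order $k$ reach $U(\emptyset)-C\eps$, and that $cd^{k+1}$ measurements do not reach $U(\emptyset)+C\eps$.

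\subsection{A Finite Game and Its Algorithm}
Fix an integer $K$ and a mesh $\alpha\le\eps$, to be chosen later. Define a tree of depth $K$. A node is a sequence $\nu=(\Delta_0,\dots,\Delta_{j-1})$ of orthogonal vectors, with sum $m_\nu$. Its children are the sequences $\nu v$, where $v$ runs over an $\alpha$-net, containing $0$, of
\[
\{v:\ v\perp\Delta_0,\dots,\Delta_{j-1},\ |m_\nu+v|\le2\}.
\]
With $M=K\log(5/\alpha)+2$, the tree has at most $e^{(M-1)d}$ nodes. Let $P_\nu$ project onto the sum of the spaces $J(m_{\nu'})$ over the strict ancestors $\nu'$ of $\nu$.

At a leaf, put $U(\nu)=0$ if $\operatorname{dist}(m_\nu,\Sigma)\le\eps$, and $U(\nu)=-\infty$ otherwise. At an internal node, put
\[
f_\nu(G)=\max_v\Big\{\ip G{\psi(m_\nu;v)}/\sqrt d+U(\nu v)\Big\},\qquad h_\nu(G)=\E[f_\nu(G)\mid P_\nu G].
\]
Let $U(\nu)$ be the least $u$ with $\Pr[h_\nu(G)\le u]\ge e^{-Md}$. If all children have value $-\infty$, then so does $\nu$. Otherwise $f_\nu$ and $h_\nu$ are convex and $C/\sqrt d$-Lipschitz. Since $v=0$ is allowed, $U(\nu)\ge0$ at every node with $\operatorname{dist}(m_\nu,\Sigma)\le\eps$. In particular $U(\emptyset)$ is finite.

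\begin{lem}\label{lem:greedy}
Some algorithm with $K$ queries of order $k$ reaches $U(\emptyset)-C\eps$ with probability $1-o(1)$.
\end{lem}
\begin{proof}
Start at the root. At a node $\nu$, query $m_\nu$ and move to the child $\nu v$ that attains $f_\nu(G)$. By a union bound, with probability at least $1-e^{-d}$ we have $h_\nu(G)\ge U(\nu)$ at all internal nodes.

On arrival at $\nu$, the algorithm knows exactly $P_\nu G$. Gaussian concentration then gives $f_\nu(G)\ge h_\nu(G)-o(1)$ with probability $1-o(1)$. By~\eqref{eq:orth}, $\ip G{\rho(m_\nu;v)}$ is conditionally Gaussian with mean zero and bounded variance. Hence
\[
H(m_{\nu v})+U(\nu v)\ge H(m_\nu)+U(\nu)-o(1).
\]
The final leaf has finite value, so it lies within $\eps$ of $\Sigma$. Output the nearest point of $\Sigma$ and use~\eqref{eq:inj}.
\end{proof}

\subsection{Three Estimates}
The following lemmas are proved in Appendix~\ref{app}. The first two control the Taylor remainder.

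\begin{lem}[Inverse theorem]\label{lem:inverse}
For all $\beta,\delta\in(0,1/2)$ there is $c>0$ such that the following holds for large $d$. For each $|m|\le2$ and each projection $P$ of rank at most $2cd^{k+1}$, there is a set $\mathcal N(m,P)$ of at most $e^{\delta d}$ unit vectors such that, for all $|v|\le2$,
\[
\max_{w\in\mathcal N(m,P)}|\ip vw|\le\beta^2/C\quad\Longrightarrow\quad|P\rho(m;v)|\le\beta .
\]
\end{lem}
It is essential that the threshold $\beta^2/C$ does not depend on $\delta$. By~\eqref{eq:orth}, we may take $\mathcal N(0,P)$ to be empty when $P$ projects onto $J(0)$.

\begin{lem}\label{lem:remainder}
Let $\beta\in(0,1/2)$. Consider a scheme, and vectors $m,v$ of norm at most $2$ determined by its answers. Then
\[
\Pr\Big[|P\rho(m;v)|\le\beta\ \text{ and }\ \ip G{\rho(m;v)}>C\beta\sqrt{d\log(1/\beta)}\Big]\le3e^{-\beta^2d}.
\]
\end{lem}

The third lemma says that whatever advantage an algorithm has at a node is removed by a shift that it knows.

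\begin{lem}[Known shift]\label{lem:shift}
Let $s\in(0,1)$ and $R=CM/s$. There is a rule $b=b(\nu,P,PG)\in\operatorname{range}P$, with $|b|\le R\sqrt d$, that has the following property. For every scheme, and every internal node $\nu$ determined by its answers with $P_\nu\preceq P$,
\[
\Pr\big[U(\nu)>-\infty\ \text{ and }\ f_\nu(G-b)>U(\nu)+2s\big]\le3e^{-s^2d/C}.
\]
\end{lem}
The coefficient tensors of $v\mapsto\ip b{\psi(m_\nu;v)}/\sqrt d$ have norm at most $CR$. So Lemma~\ref{lem:flat} attaches to $b$ a list of at most $CR^2/s^2$ unit vectors $w$ such that
\begin{equation}\label{eq:list}
|\ip b{\psi(m_\nu;v)}|/\sqrt d\le C\big(s+R\max_w|\ip vw|\big)\qquad(|v|\le2).
\end{equation}

\subsection{The Lower Bound}
Let $\Alg$ be a deterministic algorithm with $n\le cd^{k+1}$ measurements and output $x$. We choose constants in the following order.
\begin{enumerate}
\item Choose $\beta$ so that $C\beta\sqrt{\log(1/\beta)}\le\eps^3$, with $C$ as in Lemma~\ref{lem:remainder}.
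\item Choose $\theta$ so that $2\sqrt\theta$ is at most $\eps^2$ and at most the threshold $\beta^2/C$ of Lemma~\ref{lem:inverse}.
\item Put $K=\lceil2/\theta\rceil+2$ and $s=\eps/K$.
\item Choose $\alpha$, then $\delta$, then $c$ sufficiently small.
\end{enumerate}
We write $C_K$ for constants that depend on $K$ but not on $\alpha$. Since $R=O(K\log(5/\alpha)/s)$, we may assume that $C_KR\alpha\le s$.

\paragraph{Guided runs.}
A \emph{guided run} interleaves the measurements of $\Alg$ with queries along a path $\nu_0=\emptyset,\nu_1,\dots$ in the tree. Write $m_j=m_{\nu_j}$ and $t_0=0$. Stage $j$ first makes a query of order $k$ at $m_j$. It then performs measurements $t_j+1,\dots,t_{j+1}$ of $\Alg$, and finally selects a child $\nu_{j+1}$.

Let \emph{state} $(j,t)$ be the moment in stage $j$ at which $t$ measurements of $\Alg$ have been made. Let $P_{j,t}$ project onto everything measured so far. Its rank is at most $2cd^{k+1}$.

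At state $(j,t)$, associate to each child $\nu$ of $\nu_j$ a list $\mathcal I(\nu)$ consisting of:
\begin{itemize}
\item the nonzero increments of $\nu$, normalized;
\item the list attached to $b(\nu,P_{j,t},P_{j,t}G)$;
\item the set $\mathcal N(m_\nu,P')$, where $P'$ projects onto $\operatorname{range}P_{j,t}+J(m_\nu)$.
\end{itemize}
Let $\mathcal I_j$ be the list $\mathcal I(\nu_j)$ at the state where $\nu_j$ was selected, and let $b_j$ be the corresponding shift. At the root, $\mathcal I_0$ is empty and $b_0=0$. Note that $\mathcal I_j\supset\mathcal N(m_j,P_{j,t_j})$.

For $y\in\R^d$, let $\nu(y)$ be the child of $\nu_j$ whose sum is nearest to $y$. The \emph{menu} at $y$ consists of the following vectors and their negatives:
\[
\mathcal I_j\ \cup\ \mathcal N(m_j,P_{j,t})\ \cup\ \mathcal N(m_j,P_{j,t+1})\ \cup\ \mathcal I(\nu(y)).
\]
When $t=n$, the third set is replaced by $\{x\}$. The menu is determined by the answers available at state $(j,t)$.

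A \emph{walk} starts at $m_j$. Each step moves from the current point $y$ to $y+\alpha w$, with $w$ in the menu at $y$. The child $\nu_{j+1}$ is $\nu(y)$, where $y$ is the endpoint of a walk at state $(j,t_{j+1})$.

An \emph{advice string} specifies, for fewer than $K$ stages, the time $t_{j+1}$ and the menu positions of a walk with at most $\alpha^{-2}$ steps. Each fixed advice string defines a scheme, if invalid positions are replaced by a default. There are at most $e^{2K\delta d/\alpha^2}$ advice strings for large $d$.

For each string and each stage $j$, apply Lemma~\ref{lem:shift} at the moment $\nu_j$ is selected. Apply Lemma~\ref{lem:remainder} to $(m_j,\Delta_j)$ at state $(j,t_{j+1})$, where $\Delta_j=m_{j+1}-m_j$. The exponents in these lemmas do not depend on $\alpha$ or $\delta$. So for small $\delta$, outside an event of probability $e^{-cd}$, none of their exceptional events occurs for any string, and $\|G\|_*\le C$. Fix such a $G$. We may now choose the advice with full knowledge of $x$.

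\paragraph{Choosing the advice.}
A walk with $l$ steps and endpoint $y$ has \emph{gain} $|x-m_j|^2-|x-y|^2-\alpha^2l$. Let $t_{j+1}$ be the first $t\ge t_j$ at which some walk has gain at least $\theta$, and use a walk of maximal gain. If there is no such $t$, stop and put $j_*=j$. We record two facts.

\emph{(i) At the endpoint $y$ of a walk of maximal gain, $|\ip{x-y}w|\le\alpha$ for all $w$ in the menu at $y$.} This holds because one more step changes the gain by $2\alpha\ip{x-y}w-2\alpha^2$.

\emph{(ii) If all gains at state $(j,t)$ are below $\theta$, then $|\ip{x-m_j}w|\le\sqrt\theta+\alpha$ for all $w$ in the first three parts of the menu.} Indeed, if $\lambda=\ip{x-m_j}w\ge\alpha$, then taking $\lfloor\lambda/\alpha\rfloor$ steps along $w$ gains at least $(\lambda-\alpha)^2$.

We show by induction that
\begin{equation}\label{eq:ind}
|\ip{x-m_j}w|\le C_K\alpha\quad(w\in\mathcal I_j),\qquad|x-m_j|^2\le1-j\theta/2 .
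\end{equation}
Both hold for $j=0$. Assume them for $j$. The chosen walk then has at most $\alpha^{-2}$ steps, and its endpoint satisfies $|y|\le1+\sqrt{1-\theta}<2$. By (i) and~\eqref{eq:ind}, $y-m_j$ has inner product at most $C_K\alpha$ with each normalized earlier increment. Hence $|y-m_{j+1}|\le C_K\alpha$. By (i) again,
\begin{equation}\label{eq:next}
|\ip{x-m_{j+1}}w|\le C_K\alpha\quad\text{for all $w$ in the menu at $y$.}
\end{equation}
This menu contains $\mathcal I_{j+1}$, and the gain was at least $\theta$. So~\eqref{eq:ind} holds for $j+1$. The constant grows by a factor depending only on $K$ at each stage, and there are at most $2/\theta$ stages. In particular $j_*\le K-2$.

At the last stage, (ii) with $t=n$ bounds $\ip{x-m_{j_*}}x$, and~\eqref{eq:ind} bounds $\ip{x-m_{j_*}}{m_{j_*}}$. Together they give $|x-m_{j_*}|^2\le2\sqrt\theta\le\eps^2$. Therefore
\begin{equation}\label{eq:end}
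U(\nu_{j_*})\ge0,\qquad H(x)\le H(m_{j_*})+C\eps .
\end{equation}
It follows that $U$ is finite along the whole path.

\paragraph{The Taylor polynomials.}
By~\eqref{eq:ind} and~\eqref{eq:next}, $|\ip{\Delta_j}w|\le C_K\alpha$ for all $w\in\mathcal I_j$. Lemma~\ref{lem:shift} and~\eqref{eq:list} give
\[
\frac{\ip G{\psi(m_j;\Delta_j)}}{\sqrt d}+U(\nu_{j+1})\le f_{\nu_j}(G-b_j)+\frac{\ip{b_j}{\psi(m_j;\Delta_j)}}{\sqrt d}\le U(\nu_j)+Cs .
\]
Summing over $j<j_*$, these terms contribute at most $U(\emptyset)+C\eps$ to $H(m_{j_*})$.

\paragraph{The remainders.}
The increments are orthogonal, so $\sum_j|\Delta_j|^2\le4$. Since $k\ge2$, the $j$-th remainder contributes at most $C|\Delta_j|^3$. So the steps with $|\Delta_j|\le\eps$ contribute at most $C\eps$ in total.

At most $4/\eps^2$ steps remain. For such a step, let $w\in\mathcal N(m_j,P_{j,t_{j+1}})$. If $t_{j+1}=t_j$, then $w\in\mathcal I_j$. Otherwise $w$ was in the menu at state $(j,t_{j+1}-1)$, where all gains were below $\theta$. In both cases $|\ip{x-m_j}w|\le\sqrt\theta+C_K\alpha$. With~\eqref{eq:next}, this gives $|\ip{\Delta_j}w|\le2\sqrt\theta$.

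Lemma~\ref{lem:inverse} now gives $|P_{j,t_{j+1}}\rho(m_j;\Delta_j)|\le\beta$. By Lemma~\ref{lem:remainder}, this remainder contributes at most $\eps^3$. So the long steps contribute at most $4\eps$.

Combining these bounds with~\eqref{eq:end}, we get $H(x)\le U(\emptyset)+C\eps$ outside an event of probability $e^{-cd}$. Together with Lemma~\ref{lem:greedy}, this proves Theorem~\ref{thm:collapse}.\qed

\section{Evaluating the Committed Width}\label{sec:eval}
\subsection{Proof of Theorem~\ref{thm:cube}}
Consider first a scalar process $Z$. We use the representation~\cite{AC,JT}
\[
\Phi_\zeta(0,0)=\sup_u\E\Big[\Big|Z_1+\int_0^1\xi''\zeta u\,dq\Big|-\frac12\int_0^1\xi''\zeta u^2\,dq\Big],
\]
where $u$ ranges over progressive processes with $|u|\le1$. It follows from It\^o's formula for $\Phi_\zeta(q,Z_q+\int_0^q\xi''\zeta u)$, with equality at $u=\partial_x\Phi_\zeta$. That argument works in any filtration allowed for a strategy, and it does not use monotonicity of $\zeta$.

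Write the absolute value as a maximum over $X\in\{\pm1\}$, and put $m_q=\E[X\mid\cF_q]$. For fixed $X$ the best control is $u=m$. Hence
\begin{equation}\label{eq:dual}
\mathsf P(\zeta)=\sup_X\Big\{\E XZ_1+\frac12\int_0^1\xi''(q)\zeta(q)\big(\E m_q^2-q\big)\,dq\Big\}.
\end{equation}

\emph{Upper bound.} Every strategy satisfies $|\E[X\mid\cF_q]|\ge\E[\ip X{u_q}\mid\cF_q]\ge\sqrt q$. Apply~\eqref{eq:dual} to each coordinate of $\sqrt d\,X$ and average. This gives $\CW\le\mathsf P(\zeta)$ for every $\zeta$ and every $d$.

\emph{Lower bound.} Let $K=\lceil1/\eps\rceil$ and $q_j=j/K$. Consider the vectors $(\E XZ_1,\E m_{q_1}^2,\dots,\E m_{q_K}^2)$, over all scalar $X\in\{\pm1\}$ and all allowed filtrations. They form a convex set, since we may toss a coin at time $0$. We claim that one of them satisfies
\begin{equation}\label{eq:scalar}
\E XZ_1\ge\ALG-\eps,\qquad\E m_{q_j}^2\ge q_j-\eps\quad(1\le j\le K).
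\end{equation}
If not, separation gives $\lambda_0,\dots,\lambda_K\ge0$, not all zero, such that for all $X$
\[
\lambda_0\,\E XZ_1+\sum_{j\ge1}\lambda_j\big(\E m_{q_j}^2-q_j+\eps\big)\le\lambda_0(\ALG-\eps).
\]
Taking $X$ constant shows that $\lambda_0>0$, so we may assume $\lambda_0=1$. Choose $\zeta$ constant on each $(q_{j-1},q_j]$, with $\frac12\int_{q_{j-1}}^{q_j}\xi''\zeta=\lambda_j$. On this interval $\E m_q^2-q\le\E m_{q_j}^2-q_j+\eps$. Then~\eqref{eq:dual} gives $\mathsf P(\zeta)\le\ALG-\eps$, a contradiction.

Now run independent copies of a solution of~\eqref{eq:scalar} in the $d$ coordinates. Output $(X_i)_i/\sqrt d$, and put $y_j=(1-\eps)(m_{i,q_j})_i/\sqrt d$. Since $\E Xm_q=\E m_q^2$, the law of large numbers shows that~\eqref{eq:play} holds with $E=\ALG-2\eps$, with probability $1-o(1)$. Propositions~\ref{prop:alg} and~\ref{prop:lb} then give $\CW\ge\ALG-C\sqrt\eps$ for large $d$.\qed

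\subsection{Proof of Theorem~\ref{thm:sparse}}
Let $r=\lfloor\tau d\rfloor$, $\Lambda=\sqrt{2\log(1/\tau)}$ and $q_j=j/K$. The payoff of a set $S$ is $(rd)^{-1/2}\sum_{i\in S}Z_{1,i}$.

\emph{Lower bound.} At each time $q_j$ with $j<K$, enlarge the current set to size $\lceil q_{j+1}r\rceil$, using the unused coordinates with the largest $Z_{q_j,i}$. The normalized indicator of the current set serves as $u_q$ until time $q_{j+1}$. Each added coordinate is among the $r$ largest, so it has $Z_{q_j,i}\ge(1-o(1))\Lambda\sqrt{\xi'(q_j)}$ with high probability. Its later increments have mean zero. Sum over $j$ and let $K\to\infty$.

\emph{Upper bound.} Take any strategy, with output set $S$, and fix $\lambda>0$. Let $T_j=\{i:u_{q_j,i}\ge\lambda/\sqrt r\}$ for $j<K$, and let $T_K=S$. Then $|T_j|\le r/\lambda^2$ for $j<K$. The cap constraint gives $\sqrt{q_j}\le\lambda+\sqrt{|S\cap T_j|/r}$, so $|S\cap T_j|\ge(q_j-2\lambda)r$.

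Assign each $i\in S$ to the first $j\ge1$ with $i\in T_j$. Then
\[
Z_{1,i}\le\Lambda\sqrt{\xi'(q_j)}+\Big(Z_{q_j,i}-\Lambda\sqrt{\xi'(q_j)}\Big)_++|Z_{1,i}-Z_{q_j,i}|\,1_{i\in T_j}.
\]
By summation by parts, the first terms add up to at most $\Lambda r\big(K^{-1}\sum_j\sqrt{\xi'(q_j)}+C\lambda\big)$. The second terms, summed over all $i$ and $j$, have expectation $O(Kr)$. Since $T_j$ is $\cF_{q_j}$-measurable, the third terms have total expectation $O(Kr/\lambda^2)$. Both are $o(\Lambda r)$ as $\tau\to0$. Let $K\to\infty$ and $\lambda\to0$.\qed

{\small
\begin{thebibliography}{99}\itemsep0pt
\bibitem{AA} I. Aden-Ali. On the injective norm of sums of random tensors and the moments of Gaussian chaoses. Preprint, 2025.
\bibitem{AC} A. Auffinger and W.-K. Chen. The Parisi formula has a unique minimizer. \emph{Comm. Math. Phys.}, 2015.
\bibitem{BN} A. Bakshi and S. Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. \emph{FOCS}, 2023.
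\bibitem{BM} M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{BGG} S. Bhamidi, D. Gamarnik and S. Gong. Finding a dense submatrix of a random matrix: sharp bounds for online algorithms. Preprint, 2025.
\bibitem{Bol} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.}, 2014.
\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020.
\bibitem{DEM} M. Derezi\'nski, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
\bibitem{AMS} A. El Alaoui, A. Montanari and M. Sellke. Optimization of mean-field spin glasses. \emph{Ann. Probab.}, 2021.
\bibitem{FK} A. Frieze and R. Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 1999.
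\bibitem{GL} D. Gamarnik and Q. Li. Finding a large submatrix of a Gaussian random matrix. \emph{Ann. Statist.}, 2018.
\bibitem{HS} B. Huang and M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. arXiv:2110.07847.
\bibitem{HS2} B. Huang and M. Sellke. Algorithmic threshold for multi-species spherical spin glasses. Preprint, 2023.
\bibitem{JT} A. Jagannath and I. Tobasco. A dynamic programming approach to the Parisi functional. \emph{Proc. Amer. Math. Soc.}, 2016.
\bibitem{Lat} R. Lata\l a. Estimates of moments and tails of Gaussian chaoses. \emph{Ann. Probab.}, 2006.
\bibitem{Mon} A. Montanari. Optimization of the Sherrington--Kirkpatrick Hamiltonian. \emph{FOCS}, 2019.
\bibitem{Mon2} A. Montanari. Spin glass concepts in computer science, statistics, and learning. arXiv:2602.23326.
\bibitem{SER} M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}, 2018.
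\bibitem{Sub} E. Subag. Following the ground states of full-RSB spherical spin glasses. \emph{Comm. Pure Appl. Math.}, 2021.
\bibitem{Sub2} E. Subag. Free energy landscapes in spherical spin glasses. Preprint, 2018.
\bibitem{Tal} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 1996.
\bibitem{ZW} H. Zhang et al. Matrix-vector complexity of low-rank approximation. arXiv:2609.35840.
\end{thebibliography}}

\appendix
\section{Supporting Results for the Case $k\ge2$}\label{app}

\subsection{Proof of Lemma~\ref{lem:inverse}}
For $k<i\le p$, the degree-$i$ part of $P\rho(m;v)$ is the image of $v^{\otimes i}$ under a linear map of norm at most $C$ and rank at most $2cd^i$. After rescaling, it suffices to prove the following statement for each $i$ and take the union of the resulting sets.

\medskip\noindent\emph{For all $\beta,\delta\in(0,1)$ there is $c>0$ such that the following holds for large $d$. Let $A$ be a linear map on $(\R^d)^{\otimes i}$ with $\|A\|\le1$ and $|A|^2\le cd^i$. Then there is a set of at most $e^{\delta d}$ unit vectors such that every $v$ with $|v|\le1$ and $|Av^{\otimes i}|\ge\beta$ has $|\ip vw|\ge\beta^2/(64i)$ for some $w$ in the set.}\medskip

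We may assume that $A$ is invariant under permuting the factors. For $0\le l\le i$, define
\[
A_lT=d^{-(i-l)/2}A(T\otimes\cdot),\qquad e_l(v)=|A_lv^{\otimes l}|,
\]
using the Frobenius norm on the values. Then $\|A_l\|\le1$, the function $e_l$ is $i$-Lipschitz on the unit ball, and $e_0\le\sqrt c$. We prove the statement with $e_l(v)$ in place of $|Av^{\otimes i}|$, by induction on $l\ge1$. The case $l=i$ is the one we need.

\emph{Covering.} Let $f(v)=A_lv^{\otimes l}$ and
\[
\mathcal S=\{v:\ |v|\le1,\ e_r(v)\le\beta'\text{ for all }r<l\}.
\]
For $r\ge1$ we have $|D^rf(v)|^2\le(i!)^2d^re_{l-r}(v)^2$. Take $\sigma^2=4/(\delta d)$, and take $\beta'$ small in terms of $\beta,\delta,i$. By Lemma~\ref{lem:wick} and Markov's inequality, each $v\in\mathcal S$ satisfies
\[
\Pr\big[|f^\sigma(v+\sigma z)-f(v)|\le\beta/8\big]\ge1/2 .
\]
Take points $v_a\in\mathcal S$ whose images $f(v_a)$ are more than $\beta/4$ apart. The sets $\{y:|f^\sigma(y)-f(v_a)|\le\beta/8\}$ are disjoint. By Lemma~\ref{lem:wick}, each contains $\sigma z$ with probability at least $e^{-\delta d/4}/4$. So a maximal family has at most $4e^{\delta d/4}$ points.

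Suppose $v\in\mathcal S$ and $e_l(v)\ge\beta/2$. Some $v_a$ has $|f(v)-f(v_a)|\le\beta/4$, and then
\[
\ip{A_l^*f(v_a)}{v^{\otimes l}}=\ip{f(v_a)}{f(v)}\ge\beta^2/8 .
\]
Apply Lemma~\ref{lem:flat} to each tensor $A_l^*f(v_a)$, with $R=1$ and $s=\beta^2/16$. Let $\mathcal N_1$ be the union of the lists. Then $|\ip vw|\ge\beta^2/16$ for some $w\in\mathcal N_1$.

\emph{Reduction to $\mathcal S$.} Put $c_0=\beta'^2/(64i)$ and $D=\lceil c_0^{-2}\rceil$, and take $c\le\beta'^2$. By induction there is a set $\mathcal N_0$ of at most $e^{\delta d/(4D)}$ unit vectors with the following property: every $v$ in the unit ball with $\max_{w\in\mathcal N_0}|\ip vw|<c_0$ lies in $\mathcal S$. For $l=1$ the set is empty.

Given $v$, repeatedly pick an element of $\mathcal N_0$ that has correlation at least $c_0$ with the current residual, and project $v$ off the span of the elements picked so far. Each step lowers the squared norm of the residual by at least $c_0^2$. We get $v=u+v'$ with $v'\in\mathcal S$, where $u$ is the projection of $v$ onto a span of at most $D$ elements of $\mathcal N_0$. Let $\mathcal N_2$ be the union of $\frac12$-nets of the unit spheres of all such spans. Then $|\mathcal N_2|\le(5|\mathcal N_0|+5)^D$.

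Suppose $e_l(v)\ge\beta$. If $|u|\ge\beta^2/(32i)$, then $\ip vw\ge|u|/2\ge\beta^2/(64i)$ for some $w\in\mathcal N_2$. Otherwise $e_l(v')\ge\beta/2$, and some $w\in\mathcal N_1$ has $|\ip vw|\ge\beta^2/16-|u|\ge\beta^2/32$. So $\mathcal N_1\cup\mathcal N_2$ is the required set.

For fixed $d$ it suffices to treat a finite net of pairs $(m,P)$, with $\beta/2$ in place of $\beta$. So the choice of $\mathcal N(m,P)$ can be made Borel.\qed

\subsection{Proof of Lemma~\ref{lem:remainder}}
By Observation~\ref{obs}, $\ip{(I-P)G}{\rho(m;v)}$ is conditionally Gaussian with mean zero and variance at most $C$. It exceeds $C\beta\sqrt d$ with probability at most $e^{-\beta^2d}$.

For a fixed $w\in\cH$, $\ip{P_tG}w$ is a martingale with Gaussian increments and total variance $|Pw|^2$. Hence
\[
\Pr\big[\ip{PG}w\ge\lambda,\ |Pw|\le C\beta\big]\le e^{-\lambda^2/(2C^2\beta^2)}.
\]
Apply this with $w=\rho(m',v')$ for all $(m',v')$ in a product of $\beta$-nets, of size at most $(5/\beta)^{2d}$. Take $\lambda=C'\beta\sqrt{d\log(1/\beta)}$ with $C'$ large, so that the union bound is at most $e^{-d}$. Moving from $(m,v)$ to the nearest net point changes $|P\rho|$ by at most $C\beta$. By~\eqref{eq:inj}, it changes $\ip{PG}\rho$ by at most $C\beta\sqrt d$, except with probability $e^{-d}$.\qed

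\subsection{Proof of Lemma~\ref{lem:shift}}
We first prove a general fact. Let $f$ be $L$-Lipschitz on $\cH$. For a scheme, put $\bar f(b)=\E[f(G-b)\mid\text{answers}]$, which is a function of $b$, $P$ and $PG$. Then for all $r,s>0$,
\begin{equation}\label{eq:repair}
\Pr\Big[\min_{b\in\operatorname{range}P,\ |b|\le r}\bar f(b)>\E f+s\Big]\le e^{-2rs/L}.
\end{equation}
Let $A$ be this event, viewed as a set of answer sequences, and suppose it has positive probability. Take the coupling of Lemma~\ref{lem:transport}, run the scheme on $g$, and let $G'$ be an independent copy of $G$. The $a_t$ are predictable from $\tilde g$. So
\[
\tilde G=\sum_t\tilde g_ta_t+(I-P)G'
\]
is standard Gaussian. The vector $b=\sum_t(g_t-\tilde g_t)a_t$ is a function of $g$, and $\E[f(\tilde G)\mid g]=\bar f(b)$. Since $g\in A$,
\[
\E f=\E\bar f(b)\ge\E f+s-L\,\E(|b|-r)_+\ge\E f+s-\frac{L\,\E|b|^2}{4r}.
\]
Together with $\E|b|^2\le2\log(1/\Pr[A])$, this proves~\eqref{eq:repair}.

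Now fix an internal node $\nu$ with $U(\nu)>-\infty$. The set $\{h_\nu\le U(\nu)\}$ is closed and convex, and has Gaussian measure at least $e^{-Md}$. It is invariant under translations by $\ker P_\nu$. Let $\pi_\nu$ be the nearest-point projection onto it. Then $G-\pi_\nu(G)$ lies in the range of $P_\nu$ and depends only on $P_\nu G$. By Gaussian concentration, $|G-\pi_\nu(G)|\le C\sqrt{Md}$ except with probability $e^{-Md}$.

The function $f=f_\nu\circ\pi_\nu$ is $C/\sqrt d$-Lipschitz, and $\E f=\E h_\nu(\pi_\nu(G))\le U(\nu)$. Apply~\eqref{eq:repair} to $f$, with $r=C(M/s)\sqrt d$ chosen so that the bound is $e^{-Md}$. Let $b'$ be a measurably chosen minimizer, and put
\[
b=G-\pi_\nu(G-b').
\]
When $P_\nu\preceq P$, this vector lies in the range of $P$ and depends only on $(\nu,P,PG)$. It satisfies $|b|\le2|b'|+|G-\pi_\nu(G)|$.

Take a union bound over all nodes. Except with probability $2e^{-d}$, the node selected by the scheme has $|b|\le R\sqrt d$ and
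\[
\E[f_\nu(G-b)\mid\text{answers}]=\bar f(b')\le U(\nu)+s .
\]
Gaussian concentration, conditionally on the answers, shows that $f_\nu(G-b)$ exceeds this mean by more than $s$ with probability at most $e^{-s^2d/C}$. Finally, redefine $b=0$ whenever $|b|>R\sqrt d$ or $U(\nu)=-\infty$.\qed

\end{document}
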